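# A smoothness dichotomy for planar location problems with weights of either sign

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility is to be located in the plane so as to maximize $\sum_{i=1}^n w_i\phi(d_i)$, where $d_i$ is the Euclidean distance to demand point $i$ and the weights may have either sign. We classify all absolutely continuous functions $\phi$ with power bounds on their slope, for data and accuracy of $O(\log n)$ digits. If $\phi$ is asymptotically smooth, there are at most $n^{1+o(1)}$ significant local maxima, and the problem is solved globally in time $n^{1+o(1)}$. For every other $\phi$ there can be $n^{2-o(1)}$ significant local maxima, for infinitely many $n$. Moreover, an $O(n^{2-\delta})$ algorithm for such a $\phi$ would give an exponentially faster randomized algorithm for satisfiability with clauses of unbounded length, at infinitely many input sizes. The statements on running time assume that $\phi$ can be evaluated efficiently. Gradual covering belongs to the hard class even with nonnegative weights.

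**Keywords** Planar location · Global optimization · Big triangle small triangle · Computational complexity

## 1 Introduction

Nonconvex single facility problems in the plane are usually solved by geometric branch and bound. Hansen et al. (1981) used squares, and Drezner and Suzuki (2004) introduced the "Big Triangle Small Triangle" (BTST) method. Drezner (2007) made BTST a general tool by constructing bounds for any sum of terms that are differences of convex functions of the distance. Blanquero and Carrizosa (2009) sharpened these bounds, and Schöbel and Scholz (2010) studied their rate of convergence.

This work describes how fast a bound improves as a triangle shrinks. It leaves open how much computation a location model requires. In the experiments of Drezner (2007), the running time for most models grows quadratically with the number $n$ of demand points. Gradual covering occasionally behaves much worse than usual, which is attributed there to a discontinuous derivative. It is natural to ask which of these effects belong to the method and which to the model.

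Answers are known for special classes. Cohen et al. (2016) solve the convex Weber problem in nearly linear time. Vigneron (2014) optimizes sums of nonnegative algebraic functions in time polynomial in $n$ and the reciprocal of the accuracy. Lee et al. (2019) maximize sums of Gaussians through polynomial approximation. He et al. (2026) determine which decay functions make a covering objective concave. Alman et al. (2020) relate polynomial approximation of a kernel to the cost of evaluating kernel sums when the dimension grows.

Covering the most points by a disc is 3SUM-hard (Aronov and Har-Peled 2008), but the 3SUM hypothesis has been refuted (Alman and Vassilevska Williams 2026). Fischer (2026) recovers several geometric lower bounds from another hypothesis. Such reductions rely on explicit gadgets with sharp boundaries.

In this paper we classify the problem of maximizing $\sum w_i\phi(d_i)$, with weights of either sign, for every $\phi$ satisfying a mild slope condition. For data and accuracy of $O(\log n)$ digits there are only two cases.

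* If $\phi$ is *smooth*, in the sense of (2) below, the objective has at most $n^{1+o(1)}$ significant local maxima and is maximized in time $n^{1+o(1)}$ (Theorem 1).
* Otherwise, for infinitely many $n$, it can have $n^{2-o(1)}$ significant local maxima (Theorem 3). Under a hypothesis on satisfiability, it cannot be maximized in time $O(n^{2-\delta})$ for any $\delta>0$ (Theorem 4).

For piecewise smooth $\phi$, time $n^{2+o(1)}$ suffices (Theorem 2). The statements on local maxima are unconditional. The hypothesis and the model of computation are given in Sect. 2.

The algorithm combines known ideas: the hierarchical far-field approximation of Greengard and Rokhlin (1987), and polynomial optimization in fixed dimension. The main contribution is the converse. It must handle every nonsmooth function, including those with dense singularities or with oscillations at a sparse sequence of scales. We show that any lack of smoothness allows the objective to imitate plane waves. The number of demand points needed for one wave is at most about the square root of the area of the set of available frequencies. This balance produces the exponent 2 for every such function.

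Section 2 contains the definitions. Upper bounds are proved in Sect. 3 and lower bounds in Sect. 4. Section 5 applies them to specific models, and Sect. 6 concludes.

## 2 Notation and preliminary discussion

| Symbol | Meaning |
|---|---|
| $a_i,\ w_i$ | Location and weight of demand point $i$ |
| $d_i(X)$ | Euclidean distance between $X$ and $a_i$ |
| $F(X)$ | The objective $\sum_{i=1}^n w_i\phi(d_i(X))$ |
| $\Omega$ | The feasible region, a triangle or a square |
| $\langle d\rangle$ | $d+1/d$ |
| $e(t)$ | $\exp(2\pi\sqrt{-1}\,t)$ |
| $\Delta_h^Kf(t)$ | $\sum_{j=0}^K(-1)^{K-j}\binom Kj f(t+jh)$ |

Other polygonal regions can be triangulated. Minimization is obtained by changing the signs of the weights.

Throughout, $\phi:[0,\infty)\to\mathbb R$ is fixed and locally absolutely continuous, and for some integer $A\ge2$

$$|\phi'(d)|\le A\,(d^{1/A-1}+d^A)\quad\text{almost everywhere}.\tag{1}$$

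This includes $\sqrt d$ and every difference of convex functions that have finite slope at $0$ and polynomial growth.

We call $\phi$ **smooth** if it is infinitely differentiable on $(0,\infty)$ and there are constants $A',C_0,C_1,\dots$ with

$$d^j|\phi^{(j)}(d)|\le C_j\langle d\rangle^{A'}\quad\text{for all }d>0,\ j\ge0.\tag{2}$$

This is a form of the asymptotic smoothness used in fast summation (Brandt 1991). Otherwise $\phi$ is **rough**. We call $\phi$ **piecewise smooth** if it satisfies these conditions except at finitely many positive rational breakpoints.

An *instance of size $(n,U)$*, where $U\ge\max\{n,2\}$ is an integer, has rational coordinates and weights whose numerators and denominators are at most $U$ in absolute value. To *solve* it is to find $X\in\Omega$ with $F(X)\ge\max_\Omega F-1/U$. Running times refer to a random access machine. Whenever they are discussed, we assume that $\phi$ can be evaluated in time polynomial in the number of digits of the argument and the result.

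A *peak* is a compact set $W\subset\Omega$ with $\max_WF>\max_{\partial W}F+1/U$. The *number of peaks* is the largest number of pairwise disjoint peaks. It counts the local maxima that are significant at the required accuracy.

Cygan et al. (2016) considered the following hypothesis, which we state for randomized algorithms.

**(H)** For no $\delta>0$ can satisfiability of formulas in conjunctive normal form with $v$ variables and $N$ clauses be decided in time $2^{(1-\delta)v}N^{O(1)}$.

The clauses may have any length. This hypothesis remains open after the recent refutation of the exponential time hypotheses for clauses of bounded length (MIT Hardness Group 2026, Sect. 1.2). We write **(H\*)** for the stronger statement that no such algorithm works even for infinitely many $v$. This version arises because a function may be rough only at a very sparse sequence of scales.

## 3 Upper bounds

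### 3.1 Replacing a term by a polynomial

In Sects. 3.1 and 3.2 every demand point may have its own efficiently evaluable function, so that $F=\sum\phi_i(d_i)$. We assume that, for fixed constants $A\ge2$ and $C_j$,

$$|\phi_i(d)-\phi_i(0)|\le U^Ad^{1/A}\quad(d\le1),\qquad d^j|\phi_i^{(j)}(d)|\le C_j(U+1/d)^A\quad(0<d\le10U,\ j\ge0).\tag{3}$$

If $\phi$ is smooth, then $\phi_i=w_i\phi$ satisfies (3) after $A$ is enlarged. In the *analytic case* we assume in addition that, for $0<d\le10U$, each $\phi_i$ extends analytically to the disc $|z-d|\le d/A$, with modulus at most $(U+1/d)^A$.

Put $\epsilon=1/(10U^2)$ and $d_*=(\epsilon U^{-A}/2)^A$. Given $\mu\le1/10$, we say that point $i$ is *settled* in a triangle $T$ if

$$\operatorname{diam}T\le\mu\max\{\operatorname{dist}(a_i,T),\,d_*/2\}.$$

It is then settled in every triangle contained in $T$. All distances below are at most $6U$.

**Lemma 1** *For every $\gamma\in(0,1)$ there are $\mu=\Theta(U^{-\gamma/3})$ and $K=O(1)$ with the following property. If $i$ is settled in $T$, a polynomial in $X$ of degree less than $2K$ that is within $\epsilon$ of $\phi_i(d_i(X))$ on $T$ can be computed in time $(\log U)^{O(1)}$. In the analytic case one may take $\mu=1/(10A)$ and $K=O(\log U)$.*

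*Proof* Let $d=\operatorname{dist}(a_i,T)$. If $d\le d_*/2$, then $d_i(X)\le d_*$ on $T$, and the constant $\phi_i(0)$ has error at most $\epsilon/2$.

Otherwise $d_i(X)^2$ lies in $[d^2,(1+3\mu)d^2]$. Interpolate $f(x)=\phi_i(\sqrt x)$ at $K$ equally spaced points of this interval, and substitute the quadratic polynomial $x=d_i(X)^2$. By (3), $x^K|f^{(K)}(x)|\le C'_KU^{A_1}$, where $A_1$ does not depend on $K$. The error is therefore at most $C'_KU^{A_1}(3\mu)^K$. This is below $\epsilon/2$ if $K\ge3(A_1+2)/\gamma$ and $\mu$ is a small multiple of $U^{-\gamma/3}$.

In the analytic case, $f$ is analytic on the disc of radius $x/A$ about $x$. Cauchy's estimate bounds the error by $U^{A_1}(3A\mu)^K$.

In both cases we round the coefficients to a common dyadic grid with $O(K\log U)$ digits, which adds at most $\epsilon/2$. □

### 3.2 The algorithm

In BTST every demand point is examined in every triangle. Here a settled point is absorbed into a polynomial, which the smaller triangles inherit.

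**Phase 1:** Start with the triangle with vertices $(-U,-U)$, $(3U,-U)$, $(-U,3U)$, the list of all demand points, and the zero polynomial.

**Phase 2:** Remove the settled points from the list of the current triangle, and add their polynomials from Lemma 1 to its polynomial. If the list is empty, the triangle is *final*. Otherwise split it into four at the midpoints of its sides, pass the list and the polynomial to each part, and repeat.

**Phase 3:** For each final triangle $T$, maximize its polynomial $p_T$ over $T\cap\Omega$ to within $1/(10U)$. Return the best point.

We use two facts about a fixed number of real variables. First, consider a compact set defined by a fixed number of polynomial conditions. The maximum of a polynomial over it, and a maximizer, can be approximated in time polynomial in the degrees, the coefficient lengths and the number of digits (Renegar 1992). Second, the number of connected components of such a set is polynomial in the degrees (Basu et al. 2006, Chap. 7).

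**Theorem 1** *Suppose that $\phi$ is smooth or, more generally, that (3) holds. For every $\gamma>0$, an instance of size $(n,U)$ is solved deterministically in time $O(nU^\gamma)$ and has $O(nU^\gamma)$ peaks. In the analytic case both bounds improve to $n(\log U)^{O(1)}$.*

*Proof* If $i$ is not settled in $T$, then $\operatorname{diam}T>\mu d_*/2$ and $\operatorname{dist}(a_i,T)<\operatorname{diam}T/\mu$. This occurs at $O(\log U)$ levels and for $O(\mu^{-2})$ triangles at each level. So the total number of triangles and list entries is $O(n\mu^{-2}\log U)$, and each costs $(\log U)^{O(1)}$ time. On a final triangle, $|F-p_T|\le n\epsilon\le1/(10U)$. The returned point therefore solves the instance. An approximate maximizer is made feasible by projecting it onto $T\cap\Omega$.

Let $W$ be a peak, and let $T$ be a final triangle containing a maximizer of $F$ on $W$. Let $Y$ maximize $p_T$ on $W\cap T$. Then $p_T(Y)$ exceeds every value of $p_T$ on $\partial W\cap T$, so $Y$ is a local maximum of $p_T$ on $T$. Hence $Y$ lies in one of seven sets: a vertex of $T$, the critical set of $p_T$ along a side, or $\{X\in T:\nabla p_T=0\}$.

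The polynomial is constant on each component of each of these sets. The component containing $Y$ therefore misses $\partial W$ and lies in $W$. Disjoint peaks give different components, and each triangle has $K^{O(1)}$ components. □

### 3.3 Functions with breakpoints

**Theorem 2** *If $\phi$ is piecewise smooth, an instance of size $(n,U)$ is solved deterministically in time $O(n^2U^\gamma)$, for every $\gamma>0$.*

*Proof* Use the same final triangles. For small $\mu$, the interval in Lemma 1 contains the square of at most one breakpoint $b$. If it does, interpolate separately on $[(1-3\mu)b^2,b^2]$ and $[b^2,(1+3\mu)b^2]$. Computing all $n$ approximations anew in each final triangle takes time $O(n^2U^\gamma)$ in total.

In a final triangle $T$, their sum is a polynomial on each face of the arrangement of the circles $d_i(X)=b$. Combine the terms of coincident circles, and let $I_T$ be the number of pairs of circles that meet in $T$. A plane sweep divides the faces into $O(n+I_T)$ cells, each bounded by $O(1)$ arcs and segments. Traverse the faces depth first, updating one term at each crossing, and maximize the polynomial over each cell intersected with $\Omega$. By (1), rounding the best point to a nearby rational point of $\Omega$ changes $F$ negligibly.

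A point lies in at most eight final triangles, so $\sum_TI_T=O(n^2)$. The time bound follows. □

## 4 Lower bounds

In this section $\phi$ is rough.

### 4.1 A critical scale

Put $\psi_r(t)=\phi(rt)/\langle r\rangle^{A+2}$ for $r>0$. By (1), on $[1/4,4]$ both $|\psi_r|$ and its Lipschitz constant are $O(1/\langle r\rangle)$.

For $\sigma\ge1$ let $j=\lceil\sigma\rceil-1$. Call $\sigma$ *good* if, on $[1/4,4]$ and uniformly in $r$, the derivatives of $\psi_r$ up to order $j$ exist and are bounded, and the last is Hölder continuous with exponent $\sigma-j$. Changing $r$ by bounded factors shows that it suffices to check this on $[1/2,2]$.

The value $1$ is good. If every $\sigma$ were good, setting $t=1$ would give (2). So the supremum $s$ of the good values is finite, and every $\sigma\in[1,s)$ is good.

**Lemma 2** *Let $0<\gamma<1$ and let $K\ge s+2$ be an integer. There are arbitrarily small $h>0$ such that*

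$$|\Delta_h^K\psi_r(t_0)|\ge h^{s+\gamma}\quad\text{for some }r>0,\ t_0\in[1/2,2].$$

*If $\phi$ is piecewise smooth, this holds for all small $h$.*

*Proof* We use the characterization of Hölder classes by differences (DeVore and Lorentz 1993, Chap. 2). If $\sigma<K$ is not an integer, and a continuous $f$ on a fixed compact interval satisfies $|f|\le C$ and $|\Delta_h^Kf|\le Ch^\sigma$ for all $h$, then its Hölder norm of order $\sigma$ is $O(C)$. If the first assertion failed, every noninteger $\sigma\in(s,s+\gamma)$ would be good, a contradiction.

For piecewise smooth $\phi$, the number $s$ is the lowest order of a derivative that jumps. Let $r$ be a breakpoint where it jumps and let $t_0=1-(K-1)h$. The difference is then $ch^s+O(h^{s+1})$ with $c\ne0$. □

Fix a rational $\theta\in(0,10^{-3}]$ and put

$$q=s+8,\qquad\gamma=\frac{\theta}{4q},\qquad K=\Big\lceil\frac{s+3}{\theta}\Big\rceil,\qquad\sigma=\max\{1,s-\gamma\}.$$

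Take $h,r,t_0$ from Lemma 2, and let $M$ be the power of two with $(2M)^{-q}<h\le M^{-q}$. We call such $M$ *critical*. There are infinitely many critical $M$. For piecewise smooth $\phi$, every large power of two is critical.

From now on $M$ is critical and sufficiently large, and implied constants may depend on $\phi$ and $\theta$. Define

$$\alpha=\Delta_h^K\psi_r(t_0),\qquad\rho=Mh,\qquad g(t)=\alpha^{-1}\Delta_h^K\psi_r(t_0+\rho t)\quad(|t|\le10/\theta).$$

Note that $h^\sigma/|\alpha|\le h^{-2\gamma}=O(M^{\theta/2})$, and that $1/|\alpha|$ and $\langle r\rangle$ are $O(h^{-s-1})$.

**Lemma 3**

*(a) $g(0)=1$, $|g|\le M^\theta$, and $g$ has Lipschitz constant at most $M^{1+\theta}$.*

*(b) For a fixed infinitely differentiable $\chi$ supported in $|t|\le9/\theta$, we have $\int g(t)\chi(t)e(-\omega t)\,dt=O(M^{-2})$ whenever $|\omega|\le M^{1-\theta}$.*

*(c) For every unit vector $u$ and $|z|\le9/\theta$ there is a cluster of $K+1$ weighted demand points whose objective at $X=r\rho Y$ equals $g(z+u\cdot Y)+O(M^{-6})$ for all $|Y|\le1$.*

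*Proof* Let $p$ be the Taylor polynomial of $\psi_r$ at $t_0$ of degree $\lceil\sigma\rceil-1$. Its coefficients are bounded, and $\Delta_h^Kp=0$. Within distance $O(\rho)$ of $t_0$, the remainder $\psi_r-p$ is $O(\rho^\sigma)$ and has Lipschitz constant $O(\rho^{\sigma-1})$.

The same estimates at scale $h$, around any point, show that $\Delta_h^K\psi_r$ is $O(h^\sigma)$ and has Lipschitz constant $O(h^{\sigma-1})$. This proves (a).

We have $g=\Delta_{1/M}^Kg_1$, where $g_1(t)=(\psi_r-p)(t_0+\rho t)/\alpha=O(M^{s+1})$. Moving the differences onto $\chi(t)e(-\omega t)$ bounds the integral in (b) by

$$O\big(M^{s+1}((1+|\omega|)/M)^K\big)=O(M^{s+1-\theta K})=O(M^{-2}).$$

For (c), place point $j=0,\dots,K$ at $-r(t_0+\rho z+jh)u$, with weight $(-1)^{K-j}\binom Kj/(\alpha\langle r\rangle^{A+2})$. Its distance to $X$, divided by $r$, is

$$|\rho Y+(t_0+\rho z+jh)u|=t_0+\rho(z+u\cdot Y)+jh+O(\rho^2).$$

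The function $t\mapsto p(|\rho Y+tu|)$ has a bounded $K$th derivative near $t_0$, so $p$ contributes $O(h^K/|\alpha|)=O(h)$. The remainder contributes $g(z+u\cdot Y)$, with error $O(\rho^{\sigma+1}/|\alpha|)=O(M^{s+2}h)=O(M^{-6})$. □

### 4.2 Plane waves

A *list for $\xi\in\mathbb R^2$ with error $\eta$*, on the square $[0,\kappa]^2$, is a collection of points $a_i$ with complex weights $w_i$ such that

$$\Big|\sum_iw_i\phi(|\kappa Y-a_i|)-e(\xi\cdot Y)\Big|\le\eta\quad\text{for all }Y\in[0,1]^2.$$

Real instances are obtained by taking real parts. The last step of the next proof is Maurey's sampling argument (see Barron 1993).

**Lemma 4** *There are $\kappa>0$, a number $R\in[M^{1-7\theta},M^2]$, and a set $S\subset[R,2R]$ of measure $B\ge M^{-9\theta}$ such that every $\xi$ with $|\xi|\in S$ has a list on $[0,\kappa]^2$ with error $M^{-4\theta}$ and at most $M^{19\theta}\sqrt{BR}$ points. The side $\kappa$ and the data of the lists are rational, with numerators and denominators at most $M^{C_\phi}$, where $C_\phi$ depends only on $\phi$.*

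*Proof* **Choice of a window.** Let $E_j=\int_{-3j}^{3j}g^2$. By Lemma 3(a), $E_1\ge M^{-1-\theta}/4$ and $E_j\le6jM^{2\theta}$. Hence $E_{j+1}\le M^\theta E_j$ for some $j\le2/\theta$. Put $E=E_j$. Fix an infinitely differentiable $\chi$ with values in $[0,1]$, equal to $1$ on $[-3j,3j]$ and supported in $[-3j-1,3j+1]$. For $|t|\le1$ define

$$H_\omega(t)=\int g(x)\chi(x-t)e(-\omega x)\,dx,\qquad V_\omega=\max_{|t|\le1}|H'_\omega(t)|.$$

We have $V_\omega^2=O\big(\int_{-1}^1(|H_\omega'|^2+|H_\omega''|^2)\,dt\big)$. Plancherel's theorem therefore gives

$$\int|H_\omega(0)|^2d\omega\ge E,\qquad\int V_\omega^2\,d\omega=O(M^\theta E).$$

By the Cauchy–Schwarz inequality, $|H_\omega(0)|^2=O(M^\theta E)$.

**Choice of frequencies.** The function $|H_\omega(0)|^2$ is even in $\omega$. Each of the following sets contributes $o(E)$ to its integral.

* The set $|\omega|<M^{1-\theta}$ contributes $O(M^{-3})$, by Lemma 3(b).
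* The set $|\omega|>M^2$ contributes $O(M^{-2+2\theta})$, because $(g\chi)'=O(M^{1+\theta})$.
* The set where $|\omega|\le M^2$ and $|H_\omega(0)|<M^{-2}$ contributes $O(M^{-2})$.
* The set where $V_\omega>M^\theta|H_\omega(0)|$ contributes $O(M^{-\theta}E)$.

The remaining positive frequencies contribute at least $E/4$. Divide them into $O(\log^2M)$ classes according to the dyadic sizes of $\omega$ and $|H_\omega(0)|$. We obtain $R_1\in[M^{1-\theta},M^2]$, $\tau\ge M^{-2}$, and a class $S_1\subset[R_1,2R_1]$ of measure $B_1$ on which $\tau\le|H_\omega(0)|\le2\tau$, such that

$$B_1\tau^2\ge M^{-\theta}E.$$

Since $\tau^2=O(M^\theta E)$, we get $B_1\ge M^{-3\theta}$. Put $n_0=\sqrt{B_1R_1}$. From $B_1\le R_1$ and $1/E\le4M^{2\theta}R_1$ we obtain

$$E/\tau^2\le M^\theta n_0,\qquad1/\tau\le2M^{3\theta/2}n_0.\tag{4}$$

**Sampling.** Let $\omega\in S_1$. Draw $z$ uniformly from $[-3j-1,3j+1]$ and put

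$$Z(t)=(6j+2)\,\chi(z)\,e(-\omega z)\,g(z+t)/H_\omega(0),\qquad|t|\le1.$$

Its mean is $e(\omega t)H_\omega(t)/H_\omega(0)$, which is within $M^\theta|t|$ of $e(\omega t)$. Furthermore $|Z|=O(M^\theta/\tau)$ and $\mathbb E|Z|^2=O(M^\theta E/\tau^2)$. By (4), both are $O(M^{3\theta}n_0)$.

Average $N_0=\lceil M^{12\theta}n_0\rceil$ independent copies. By Bernstein's inequality, at a given $t$ the average differs from its mean by more than $M^{-4\theta}/10$ with probability at most $4\exp(-cM^\theta)$, for some $c>0$. Both functions have Lipschitz constant $O(M^{3+\theta})$. A union bound over a grid of mesh $M^{-4}$ shows that, with probability at least $1-\exp(-M^{\theta/2})$, the average is within $M^{-4\theta}/3$ of $e(\omega t)$ for all $|t|\le2M^{-6\theta}$.

For a unit vector $u$, put $t=M^{-6\theta}u\cdot Y$ and replace every $g(z+t)$ by its cluster from Lemma 3(c). This adds an error $O(M^{-6}/\tau)=O(M^{-4})$. We obtain a list for $\xi=M^{-6\theta}\omega u$ on the square of side $\kappa=r\rho M^{-6\theta}$. Let $S,R,B$ be $S_1,R_1,B_1$ multiplied by $M^{-6\theta}$. The list has $(K+1)N_0\le M^{19\theta}\sqrt{BR}$ points.

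The coordinates, the weights, $\kappa$ and $1/\kappa$ are bounded by a power of $M$ that depends only on $\phi$. By (1), rounding to a dyadic grid whose mesh is a suitable such power adds an error of at most $1/M$. □

**Theorem 3** *For every rough $\phi$ there is a constant $C$ with the following property. For every $\delta>0$ and infinitely many $n$, some instance of size $(n,n^C)$, with weights of either sign, has at least $n^{2-\delta}$ peaks.*

*Proof* We may assume that $\delta<1$ is rational. Take $\theta=\delta/1000$ and $R_0\in S$. Two lists give an objective within $2M^{-4\theta}$ of $\cos2\pi R_0Y_1+\cos2\pi R_0Y_2$. Add points of weight zero so that $n=\lceil2M^{19\theta}R\rceil$. Then $M^{1/2}\le n\le3R^{1+38\theta}$, so any integer $C\ge\max\{1,2C_\phi\}$ bounds the data.

Consider the squares of side $1/(2R_0)$ centered at the points of $R_0^{-1}\mathbb Z^2$. The sum of cosines is $2$ at each center and at most $1$ on each boundary. At least $(R-2)^2\ge n^{2-\delta}$ of these disjoint squares lie in $[0,1]^2$. □

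### 4.3 Encoding a formula

Encoding satisfiability by sparse trigonometric polynomials goes back to Plaisted (1984). We need a version in two variables with almost optimal degree. The *value* of a formula is the largest number of its clauses that can be satisfied simultaneously.

**Lemma 5** *For every $\nu\in(0,1)$ there are $\beta\in(0,\nu)$ and an integer $\ell$ with the following property. For every large multiple $m$ of $2\ell$ there is a set $\Lambda\subset\mathbb Z^2$ of at most $2^{\nu m}$ vectors, each of length at most $2^{(1/2+\nu)m}$. For every formula with $m$ variables and at most $2^{\beta m}$ clauses there are coefficients with $\sum|c_\zeta|\le2^{\nu m}$ such that the maximum over $[0,1]^2$ of*

$$P(Y)=\operatorname{Re}\sum_{\zeta\in\Lambda}c_\zeta e(\zeta\cdot Y)$$

*is within $1/10$ of the value of the formula. The set and the coefficients are computed in time $O(2^{\nu m})$.*

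*Proof* For $2^{-m}\le\eta\le1/3$, the OR of $m$ bits is approximated within $\eta$ by a polynomial of degree $O(\sqrt{m\log(1/\eta)})$ (Buhrman et al. 1999). After symmetrization it is a polynomial in the number of true bits, and it can be found by linear programming.

Apply this to each clause with $\eta=2^{-\beta m}/30$ and add the results. We obtain a multilinear polynomial $Q$ on $\{-1,1\}^m$ that is within $1/30$ of the number of satisfied clauses. It has degree at most $D=O(\sqrt\beta\,m)$, at most $J=\sum_{i\le D}\binom mi$ monomials, and coefficients of modulus at most $2^{\beta m+1}$.

Put $\ell=\lceil2/\nu\rceil$, $b=2^{\ell+1}$ and $I=m/(2\ell)$. Choose continuous piecewise linear functions $f_1,\dots,f_\ell$ of period $1$, with values in $[-1,1]$, as follows. On $[2z/b,(2z+1)/b]$ they equal the binary digits of $z$, written as $\pm1$, for $z=0,\dots,2^\ell-1$. Substitute for the variables of $Q$ the $m$ functions

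$$f_j(b^iY_1),\quad f_j(b^iY_2)\qquad(1\le j\le\ell,\ 0\le i<I).$$

By multilinearity, the result never exceeds the maximum of $Q$ on $\{-1,1\}^m$. Every assignment is attained at a point whose coordinates have the form $\sum_i2z_ib^{-i-1}$. The two maxima are therefore equal.

Each monomial becomes a product of at most $D$ factors $f(b^iY_1)$ or $f(b^iY_2)$ with distinct arguments, where $f$ is a product of some of the $f_j$. These finitely many functions $f$ are continuous and piecewise polynomial. Their Fourier coefficients are $O(k^{-2})$, so $\sum_k|\hat f(k)|(1+|k|)^{1/2}\le C_\ell$ for a constant $C_\ell\ge1$.

Expand the products. The terms are indexed by vectors $(k_i)\in\mathbb Z^{2I}$ with at most $D$ nonzero entries. Put $G=60\cdot2^{\beta m}JC_\ell^D$, and discard the terms with $\prod(1+|k_i|)>G^2$. The moduli of the discarded coefficients sum to at most $1/30$, and those of the remaining coefficients to at most $G/30$.

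Since $\sum_k(1+|k|)^{-2}<3$, at most $J3^DG^4$ index vectors remain. Their frequencies form $\Lambda$. They do not depend on the formula, and have length at most $2G^2b^I\le2G^22^{(1/2+\nu/4)m}$. For small $\beta$ and large $m$, each of $J$, $3^D$ and $G$ is at most $2^{\nu m/100}$. All the bounds follow when the coefficients are computed with total error $1/30$. □

### 4.4 Changing the frequencies

The lengths of the vectors in $\Lambda$ need not belong to $S$, and we know nothing about $S$ beyond its range and measure. The next lemma corrects the frequencies. Its proof adapts the second moment argument of Erdős and Rényi (1965) to generators on a circle.

**Lemma 6** *Let $R_0\in S$, and let $k\ge6$ and $L$ be positive integers with $L^{k-1}\ge R/B$. Let $\Lambda$ consist of at most $L/(40\cdot3^k)$ vectors of length at most $R$. There are vectors $\lambda_1,\dots,\lambda_{k+4}$ of length $R_0$ such that every $\zeta\in\Lambda$ can be written as*

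$$\zeta=\xi_\zeta+\sum_{i=1}^{k+4}j_{\zeta,i}\lambda_i,\qquad j_{\zeta,i}\in\mathbb Z,\quad|j_{\zeta,i}|\le2kL,\tag{5}$$

*with $|\xi_\zeta|\in S$. A random choice depending only on $R_0$ and $k$ succeeds with probability at least $1/2$.*

*Proof* Give the torus $\mathbb R^2/R_0\mathbb Z^2$ total measure $1$. Let $f$ be the indicator of the image of $\{\xi:|\xi|\in S\}$, and let $p$ be its mean. This set has area at least $2\pi RB$, and the projection is at most $25$ to one on it. Hence $p\ge B/(16R)$.

Draw $\lambda_1,\dots,\lambda_k$ uniformly from the circle of radius $R_0$, and $x$ uniformly from $[-R_0/2,R_0/2]^2$, all independently. Put

$$Z(x)=\sum_{j\in\{1,\dots,L\}^k}f\Big(x-\sum_ij_i\lambda_i\Big).$$

Its mean is $pL^k$. By Parseval's identity, its variance is $\sum_{y\in\mathbb Z^2\setminus\{0\}}|\hat f(y)|^2\,\Phi(y)^k$, where

$$\Phi(y)=\sum_{j,j'=1}^LJ_0\big(2\pi(j-j')|y|\big)\le L\big(1+2\sqrt{L/|y|}\big).$$

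Here $J_0$ is the Bessel function, and we used $|J_0(t)|\le|t|^{-1/2}$.

For $|y|\ge L$ we use $\Phi\le3L$ and $\sum|\hat f|^2=p$. For the at most $4L^2$ other vectors we use $\Phi\le3L^{3/2}$ and $|\hat f|\le p$. Chebyshev's inequality gives

$$\Pr[Z(x)=0]\le3^k\Big(\frac1{pL^k}+4L^{2-k/2}\Big)\le\frac{20\cdot3^k}{L}.$$

The same bound holds for $Z(\zeta+x)$. So with probability at least $1/2$ we have $Z(\zeta+x)>0$ for all $\zeta\in\Lambda$.

Write $-x=\lambda_{k+1}+\lambda_{k+2}$ with two vectors of length $R_0$, and put $\lambda_{k+3}=(R_0,0)$ and $\lambda_{k+4}=(0,R_0)$. This gives (5), in which the last two coefficients are at most $kL+4$ in absolute value. □

### 4.5 The lower bound on the running time

Put $L=\lceil M^\theta\rceil$, and apply Lemma 5 with $\nu=\theta^2/100$. For a multiple $m$ of $2\ell$, write $\Gamma=2^{\nu m}$ and let $\Lambda$ be the set of that lemma. A *table* for $M$ consists of the following data, none of which depends on a formula.

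1. Integers $k,m,n$ such that, with $k'=k+4$,
$$k'\le4/\theta,\qquad M\le2^m\le M^4,\qquad n\ge M^{1/2},\qquad(L\Gamma)^{k'}n^2\le M^{53\theta}2^m.\tag{6}$$
2. Vectors $\lambda_i$, $\xi_\zeta$ and integers $j_{\zeta,i}$ satisfying (5).
3. Lists for all $\lambda_i$ and $\xi_\zeta$ on a common square, with error $2M^{-4\theta}$, at most $n$ points in total, and data bounded as in Lemma 4.

**Lemma 7** *For large critical $M$, a randomized algorithm finds a table in time $M^{O(1)}$ with probability at least $9/10$.*

*Proof* We first show that a table exists. Let $k\ge6$ be the least integer with $L^{k-1}\ge R/B$. Since $1\le R/B\le M^3$, we have $k'\le4/\theta$ and $L^{k'}\le L^{10}R/B$.

Let $m$ be the largest multiple of $2\ell$ with $2^{(1/2+\nu)m}\le R$. Then $2^m\le M^4$, $\Gamma^{k'}\le M^\theta$, and $2^m\ge R^2M^{-\theta}\ge M$. Put $n=\lceil M^{20\theta}\sqrt{BR}\rceil\ge M^{1/2}$. Then

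$$(L\Gamma)^{k'}n^2=O\big(M^{51\theta}\,(R/B)\,BR\big)=O(M^{52\theta}2^m).$$

The unknown measure $B$ cancels, and (6) holds. Lemmas 6 and 4 supply the vectors and the lists.

The definition of a table does not mention $S$ and can be checked in time $M^{O(1)}$. For the errors, we evaluate on a grid of mesh $M^{-O(1)}$, accepting all errors below $\frac32M^{-4\theta}$ and none above $2M^{-4\theta}$.

To find a table, try all values of the integers $j,N_0,k,m,n$, and all values of $r,t_0,h,R_0$ on a grid of mesh $M^{-C'}$. There are $M^{O(1)}$ choices. For each, draw the $\lambda_i$ as in Lemma 6. For each $\lambda_i$, and each of the $M^{O(1)}$ candidates for $\xi_\zeta$ allowed by (5), draw a list as in Lemma 4 and test it. The numbers $\alpha$ and $H_\omega(0)$ are computed numerically, and candidates violating the bounds on the data are dropped.

With the exact parameters, this succeeds with probability at least $1/2-o(1)$. Near these parameters, the points and weights depend on the parameters, the random unit vectors and the offsets $z$ with Lipschitz constants $M^{O(1)}$. For large $C'$, the nearest grid values and $O(\log M)$ digits therefore succeed as well. A constant number of repetitions completes the proof. □

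**Theorem 4** *For every rough, efficiently evaluable $\phi$ there is a constant $C$ with the following property. Suppose that instances of size $(n,n^C)$, with weights of either sign, are solved with probability at least $2/3$ in time $O(n^{2-\delta})$, for some $\delta>0$. Then, for some $\delta'>0$, a randomized algorithm computes the value of formulas with $v$ variables and $N$ clauses in time $2^{(1-\delta')v}N^{O(1)}$, for infinitely many $v$. If $\phi$ is piecewise smooth, it does so for all $v$.*

*Thus (H\*) excludes such a location algorithm for every such $\phi$, and (H) excludes it when $\phi$ is also piecewise smooth.*

*Proof* We may assume that $\delta<1$ is rational. Put $\theta=\delta/1000$. Suppose that a table for $M$ is given, and consider a formula with $m$ variables and at most $2^{\beta m}$ clauses. Let $P$ be its polynomial from Lemma 5.

We guess the phases $\lambda_i\cdot Y$ and penalize wrong guesses. Put $D_1=4\pi kL\Gamma$. For $\vartheta\in[0,1]^{k'}$ define

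$$P_\vartheta(Y)=\operatorname{Re}\sum_\zeta c_\zeta\,e\Big(\xi_\zeta\cdot Y+\sum_ij_{\zeta,i}\vartheta_i\Big)-k'D_1^2\sum_i\big(1-\cos2\pi(\lambda_i\cdot Y-\vartheta_i)\big).$$

Let $x_i$ be the distance from $\lambda_i\cdot Y-\vartheta_i$ to the nearest integer. By (5), the first sum differs from $P(Y)$ by at most $D_1\sum x_i$. Also $8x_i^2\le1-\cos2\pi x_i\le20x_i^2$. For all $\vartheta$ and $Y$ we therefore have

$$P_\vartheta(Y)\le P(Y)+\sum_i\big(D_1x_i-8k'D_1^2x_i^2\big)\le P(Y)+1/32.$$

Let $\vartheta$ range over a grid of mesh at most $1/(50k'D_1)$, with $O((L\Gamma)^{k'})$ points. For every $Y$, some grid point has all $x_i\le1/(100k'D_1)$, and then $P_\vartheta(Y)\ge P(Y)-1/32$. Hence $\max_\vartheta\max_YP_\vartheta$ is within $1/10+1/32$ of the value of the formula.

Apart from a known constant, $P_\vartheta$ is the real part of a combination of the waves in the table. Its coefficients have total modulus at most $\Gamma+k'^2D_1^2\le M^{3\theta}$. Substitute the lists, round the weights, and add points of weight zero if necessary. This gives an instance with $n$ points whose objective, after the known constant is restored, is within $O(M^{-\theta})$ of $P_\vartheta$. Since $n\ge M^{1/2}$, it has size $(n,n^C)$ with $C$ depending only on $\phi$.

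Solve each of these instances $O(\log M)$ times, and evaluate the objective at the feasible points returned. Rounding the largest result gives the value of the formula, with failure probability below any prescribed power of $1/M$. By (6), the time is

$$(L\Gamma)^{k'}n^{2-\delta}(\log M)^{O(1)}+O(\Gamma)\le2^mM^{54\theta-\delta/2}\le2^mM^{-\delta/4}.$$

Now let a formula have $v$ variables and $N$ clauses. Let $M^{C_1}$ bound the time in Lemma 7, and choose $M=2^{\lfloor v/(2C_1+4)\rfloor}$. This $M$ is critical for infinitely many $v$, and for all large $v$ if $\phi$ is piecewise smooth. Compute a table once, in time at most $2^{v/2}$. By (6), $\log_2M\le m\le v$.

If $N>2^{\beta m}$, exhaustive search takes time $N^{O(1)}$. Otherwise, run through all assignments of $v-m$ variables and apply the procedure above to each restricted formula. The total time is $2^{v/2}+2^vM^{-\delta/4}(vN)^{O(1)}$. Since $\log M$ is proportional to $v$, this has the required form. □

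## 5 Examples

We apply the results to models treated in Drezner (2007). In Sect. 5.1, parameters that vary with $i$ are part of the rational data.

### 5.1 Models solved in nearly linear time

The following terms satisfy (3) and belong to the analytic case.

| Model | Term |
|---|---|
| Weber problem with some negative weights | $w_id$ |
| Obnoxious facility, regularized as in Drezner (2007) | $w_i/(d^2+\epsilon_0)$, with $\epsilon_0\ge1/U$ |
| Huff competitive location | $b_i/(1+h_id^\lambda)$, with $h_i>0$ and fixed rational $\lambda\ge1$ |
| Unserviced demand | $w_i\exp(-d)$ or $w_i/(1+d)$ |
| Inventory-location | $\alpha_id+w_i\sqrt{A_id^2+B_id+C_i}$, with $A_i,B_i,C_i\ge0$ |

Indeed, $z$, $z^2$ and $z^\lambda$ have positive real parts in a fixed sector around the positive axis, and the required bounds follow directly. By Theorem 1, each model is solved globally to additive accuracy $1/U$ in time $n(\log U)^{O(1)}$. The quadratic growth observed for these models is therefore not inherent in them.

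### 5.2 Gradual covering

Here $\phi(d)=\min\{\max\{d-l,0\},u-l\}$ with fixed rational $0<l<u$. The weights are nonnegative and the objective is minimized.

**Corollary 1** *Gradual covering is solved in time $O(n^2U^\gamma)$ for every $\gamma>0$. Under (H) there is a constant $C$ such that instances of size $(n,n^C)$ with nonnegative weights cannot be solved in time $O(n^{2-\delta})$ for any $\delta>0$.*

*Proof* The upper bound is Theorem 2. For the lower bound, let $X=\kappa Y$ with $\kappa=M^{-6}$, let $y$ be a unit vector, and let $|z|\le2$. A point at $-(l+\kappa z)y$ with weight $1/\kappa$ contributes $\max\{z+y\cdot Y,0\}+O(\kappa)$. A point at $(u-\kappa z)y$ with the same weight contributes a known constant minus this ramp, again with error $O(\kappa)$. So ramps of both signs are available with positive weights.

For $\omega\in[M,2M]$, interpolate $\pm\cos2\pi\omega t$ and $\pm\sin2\pi\omega t$ linearly on $[-2,2]$ with mesh $M^{-1-3\theta}$. The error is $O(M^{-6\theta})$. Each interpolant is a constant plus $O(M^{1+3\theta})$ ramps, whose coefficients have total modulus $O(M^2)$.

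This provides explicit replacements for the lists of Lemma 4, with $S=[M,2M]$ and $R=B=M$, for every large $M$. In the proof of Theorem 4 we can thus approximate $-P_\vartheta$, up to a known constant, with nonnegative weights. □

### 5.3 Other rough functions

The acceleration-deceleration distance equals $2\sqrt{dd_0}$ for $d\le d_0$ and $d+d_0$ for $d\ge d_0$. It is continuously differentiable, but its second derivative jumps. For rational $d_0$ and weights of either sign, Theorems 2 and 4 show that its time exponent is exactly $2$ under (H). We do not claim the lower bound for positive weights in this model.

Differentiability on $(0,\infty)$ does not suffice for (2). The functions $\sin d$ and $d^4\sin(1/d)$ are differences of convex functions and are analytic on $(0,\infty)$. Both are rough, so Theorems 3 and 4 apply.

## 6 Conclusions

For weights of either sign, and data and accuracy of $O(\log n)$ digits, condition (2) divides the functions satisfying (1) into two classes. For smooth functions, the number of significant local maxima and the solution time are at most almost linear. For all other functions, the number of significant local maxima can be almost quadratic, and (H\*) rules out any time exponent below $2$.

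The algorithm of Sect. 3 has not been implemented, and its logarithmic factors are large. Its use of inherited polynomials is compatible with the usual BTST bounds and may be worth testing. A classification for positive weights remains open. It must differ from the present one, since an increasing convex $\phi$ then gives a convex minimization problem however rough it is.

## References

Alman, J., Chu, T., Schild, A., Song, Z.: Algorithms and hardness for linear algebra on geometric graphs. In: Proc. 61st FOCS (2020)

Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)

Aronov, B., Har-Peled, S.: On approximating the depth and related problems. SIAM J. Comput. **38**, 899–921 (2008)

Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory **39**, 930–945 (1993)

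Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

Blanquero, R., Carrizosa, E.: Continuous location problems and Big Triangle Small Triangle: constructing better bounds. J. Glob. Optim. **45**, 389–402 (2009)

Brandt, A.: Multilevel computations of integral transforms and particle interactions with oscillatory kernels. Comput. Phys. Commun. **65**, 24–38 (1991)

Buhrman, H., Cleve, R., de Wolf, R., Zalka, C.: Bounds for small-error and zero-error quantum algorithms. In: Proc. 40th FOCS, 358–368 (1999)

Cohen, M.B., Lee, Y.T., Miller, G., Pachocki, J., Sidford, A.: Geometric median in nearly linear time. arXiv:1606.05225 (2016)

Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlström, M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms **12**, Article 41 (2016)

DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)

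Drezner, Z.: A general global optimization approach for solving location problems in the plane. J. Glob. Optim. **37**, 305–319 (2007)

Drezner, Z., Suzuki, A.: The big triangle small triangle method for the solution of nonconvex facility location problems. Oper. Res. **52**, 128–135 (2004)

Erdős, P., Rényi, A.: Probabilistic methods in group theory. J. Anal. Math. **14**, 127–138 (1965)

Fischer, N.: Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162 (2026)

Greengard, L., Rokhlin, V.: A fast algorithm for particle simulations. J. Comput. Phys. **73**, 325–348 (1987)

Hansen, P., Peeters, D., Thisse, J.-F.: On the location of an obnoxious facility. Sistemi Urbani **3**, 299–317 (1981)

He, Z., Cheng, T.C.E., Dong, J.: When is heterogeneous distance-decay facility location tractable? A structural classification, exact methods, and a real-world study. arXiv:2607.16764 (2026)

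Lee, J.C.H., Li, J., Musco, C., Phillips, J.M., Tai, W.M.: Finding the mode of a kernel density estimate. arXiv:1912.07673 (2019)

MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)

Plaisted, D.A.: New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. **31**, 125–138 (1984)

Renegar, J.: On the computational complexity of approximating solutions for real algebraic formulae. SIAM J. Comput. **21**, 1008–1025 (1992)

Schöbel, A., Scholz, D.: The theoretical and empirical rate of convergence for geometric branch-and-bound methods. J. Glob. Optim. **48**, 473–495 (2010)

Vigneron, A.: Geometric optimization and sums of algebraic functions. ACM Trans. Algorithms **10**, Article 4 (2014)
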